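# A short convergence proof for a family of derivative-free conjugate gradient methods for nonlinear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Cheng, Xiao and Hu for their derivative-free conjugate gradient methods. For a continuously differentiable mapping $g$ with Jacobian $J$ and a bounded residual level set, we show that the residual norms converge and that $g^TJg$ vanishes at every limit point of the iterates. If $J$ or $-J$ is also positive definite everywhere, the iterates converge to the unique zero of $g$. An example shows that this hypothesis cannot be replaced by strict monotonicity in the two-point sense.

*Keywords:* Conjugate gradient method; Derivative-free nonmonotone line search; Global convergence

## 1. Introduction

This paper concerns the iterative solution of
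$$g(x)=0,\quad x\in R^n, \tag{1.1}$$
using only values of the continuously differentiable mapping $g:R^n\to R^n$.

La Cruz, Martínez and Raydan [4] introduced the spectral residual method DF-SANE for (1.1). Its line search tries both signs of the direction. It combines the max-type rule of Grippo, Lampariello and Lucidi [2] with the summable tolerances of Li and Fukushima [5]. Grippo and Sciandrone [3] studied related nonmonotone schemes. Cheng, Xiao and Hu [1] coupled a line search of this kind with modified Polak–Ribière–Polyak (PRP) directions and obtained the family DF-SDCG.

The main result of [1], Theorem 3.1, assumes that a residual level set is bounded and that $g$ is Lipschitz continuous near it. It asserts that either $\liminf_{k\to\infty}\|g(x_k)\|=0$, or
$$g(x^*)^TJ(x^*)g(x^*)=0 \tag{1.2}$$
at every limit point $x^*$ of a certain subsequence $\{x_k\}_K$, where $J$ is the Jacobian of $g$. It adds that $\{x_k\}$ converges to the unique solution if $g$ is *strict*, meaning that $g$ or $-g$ is strictly monotone.

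The proof in [1] uses four lemmas, two of which are left to the arguments of [4]. It then separates cases by the size and sign of the steplengths and derives two opposite inequalities from the mean value theorem. Later derivative-free PRP methods are due to Li [6] and, on manifolds, to Yao, Zhao, Bai and Jin [8]. The analysis in [8] keeps the two mean value estimates, and it treats an averaged reference value in place of the maximum.

Our proof rests on two observations.

- Every limit of blocks of consecutive iterates starts with two equal points. Hence the steps tend to zero along the whole sequence, and the index set $K$ is not needed.
- Two rejected trial steps of opposite signs enclose a minimizer of the function tested by the line search. Its derivative vanishes there, and (1.2) is the limit of this one equation.

We obtain (1.2) at all limit points, using only compactness and elementary calculus.

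The last assertion of the theorem needs a convention, because [1] does not define strict monotonicity. We call $g$ *strict* if $J(x)$ is positive definite for all $x$, or $-J(x)$ is positive definite for all $x$. As we recall it, this is the convention of [4], on which the theorem is modelled. Under the weaker two-point definition
$$(g(x)-g(y))^T(x-y)>0,\quad \forall\,x\ne y, \tag{1.3}$$
the assertion is false, as we shall show.

Section 2 describes the algorithm, Section 3 proves the theorem, and Section 4 gives the counterexample for (1.3).

All norms are Euclidean. We write $g_k=g(x_k)$ and $f(x)=\|g(x)\|^2$, so that $\nabla f(x)=2J(x)^Tg(x)$. A matrix $A$, not necessarily symmetric, is positive definite if $v^TAv>0$ for all $v\neq0$.

## 2. Algorithm

We write the method of [1] with a signed steplength $t_k$, so that $x_{k+1}=x_k+t_kd_k$. In [1] the steplength is $\alpha_k=|t_k|$, and after the line search $d_k$ is overwritten by $\bar d_k=\operatorname{sgn}(t_k)d_k$. We keep separate symbols for the two vectors.

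The directions are $d_0=-g_0$ and
$$d_k=-g_k-\lambda_k\theta_kg_k+\beta_k\bar d_{k-1}-(1-\lambda_k)\eta_ky_{k-1},\quad k\ge1, \tag{2.1}$$
where $y_{k-1}=g_k-g_{k-1}$ and
$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=\beta_k\frac{g_k^T\bar d_{k-1}}{\|g_k\|^2},\qquad \eta_k=\frac{g_k^T\bar d_{k-1}}{\|g_{k-1}\|^2}.$$

For the line search, put
$$W_k=\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j}),\qquad c_k=\gamma_1\|g_k\|^2+\gamma_2\|d_k\|^2.$$
A real number $t$ is *acceptable* at iteration $k$ if
$$\varphi_k(t):=f(x_k+td_k)+c_kt^2\le W_k+\epsilon_k. \tag{2.2}$$

**Algorithm 2.1** (*DF-SDCG* [1]).

*Step 1.* Fix $x_0\in R^n$, an integer $M\ge1$, and constants $0<\rho_{\min}<\rho_{\max}<1$, $0<\sigma_{\min}<\sigma_{\max}$ and $\gamma_1,\gamma_2>0$. Fix a bounded sequence $\{\lambda_k\}$ and a summable positive sequence $\{\epsilon_k\}$. Put $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise compute $d_k$, pick $\sigma_k$ with $\sigma_{\min}\le|\sigma_k|\le\sigma_{\max}$, and put $\alpha_+=\alpha_-=1$.

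*Step 3.* Test $\alpha_+\sigma_k$ and then $-\alpha_-\sigma_k$, and let $t_k$ be the first that is acceptable. If both are rejected, multiply $\alpha_+$ and $\alpha_-$ by factors in $[\rho_{\min},\rho_{\max}]$, not necessarily equal, and repeat Step 3.

*Step 4.* Put $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 2.

**Remark.** Step 3 terminates because $\varphi_k$ is continuous and $\varphi_k(0)=f(x_k)<W_k+\epsilon_k$. A run that stops has solved (1.1), so in Section 3 the sequence $\{x_k\}$ is an infinite run of Algorithm 2.1.

## 3. Convergence analysis

Besides the continuous differentiability of $g$, we need only the first part of Assumption 3.1 of [1].

**Assumption 3.1.** For some constant $\eta\ge\sum_{k=0}^\infty\epsilon_k$, the set $\Omega=\{x : f(x)\le f(x_0)+\eta\}$ is bounded.

Since $f$ is continuous, $\Omega$ is compact. Our first lemma does not depend on the form of the directions.

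**Lemma 3.1.** *Under Assumption 3.1, all iterates lie in $\Omega$, and there is a number $W\ge0$ such that*
$$f(x_k)\to W\quad\text{and}\quad x_{k+1}-x_k\to0. \tag{3.1}$$

**Proof.** Since $t_k$ is acceptable,
$$f(x_{k+1})+\gamma_2\|x_{k+1}-x_k\|^2\le W_k+\epsilon_k. \tag{3.2}$$
Hence $W_{k+1}\le\max\{W_k,f(x_{k+1})\}\le W_k+\epsilon_k$, so the nonnegative sequence $W_k+\sum_{j\ge k}\epsilon_j$ is nonincreasing. It follows that $W_k$ has a limit $W$. It also follows that $f(x_k)\le W_k\le f(x_0)+\eta$, that is, $x_k\in\Omega$.

Let $(z_0,\dots,z_M)$ be any limit point of the blocks $(x_k,\dots,x_{k+M})$. Passing to the limit in $W_{k+M}=\max_{1\le j\le M}f(x_{k+j})$ and in (3.2) gives
$$\max_{1\le j\le M}f(z_j)=W,\qquad f(z_j)+\gamma_2\|z_j-z_{j-1}\|^2\le W\quad(1\le j\le M).$$
By the first relation, $f(z_j)=W$ for some $j\ge1$. By the second, any such $j$ has $z_{j-1}=z_j$, and thus $f(z_{j-1})=W$ as well. Therefore $z_j=z_{j-1}=\dots=z_0$.

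So every limit point of the blocks has $f(z_0)=W$ and $z_1=z_0$. As the blocks lie in the compact set $\Omega^{M+1}$, this proves (3.1). $\square$

When $W>0$, the directions approach the negative residuals.

**Lemma 3.2.** *Let Assumption 3.1 hold and let $W>0$. Then $\{d_k\}$ is bounded, $d_k+g_k\to0$ and $t_k\to0$.*

**Proof.** By the Cauchy–Schwarz inequality, each of the vectors $\theta_kg_k$, $\beta_k\bar d_{k-1}$ and $\eta_ky_{k-1}$ has norm at most $\|g_k\|\|y_{k-1}\|\|d_{k-1}\|/\|g_{k-1}\|^2$. Thus (2.1) gives
$$\|d_k+g_k\|\le q_k\|d_{k-1}\|,\qquad q_k=(1+|\lambda_k|+|1-\lambda_k|)\frac{\|g_k\|\,\|y_{k-1}\|}{\|g_{k-1}\|^2}. \tag{3.3}$$
By (3.1) and the uniform continuity of $g$ on $\Omega$, we have $\|g_k\|\to\sqrt W>0$ and $y_{k-1}\to0$. Hence $q_k\to0$.

For large $k$ we therefore have $\|d_k\|\le\sup_j\|g_j\|+\frac12\|d_{k-1}\|$, so $\{d_k\}$ is bounded. Now (3.3) yields $d_k+g_k\to0$. In particular $\|d_k\|\to\sqrt W$, and so $|t_k|=\|x_{k+1}-x_k\|/\|d_k\|\to0$. $\square$

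We can now prove Theorem 3.1 of [1], with $\{x_k\}_K$ replaced by the whole sequence.

**Theorem 3.1.** *Let $g$ be continuously differentiable, let Assumption 3.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1.*

(i) *The sequence $\{\|g_k\|\}$ converges, and every limit point $x^*$ of $\{x_k\}$ satisfies $g(x^*)^TJ(x^*)g(x^*)=0$.*

(ii) *If $g$ is strict, that is, $J$ or $-J$ is positive definite everywhere, then (1.1) has exactly one solution and $\{x_k\}$ converges to it.*

**Proof.** (i) By Lemma 3.1, $\|g_k\|^2\to W$. If $W=0$, then $g(x^*)=0$ and we are done. Assume $W>0$.

Let $m_k$ be the number of reductions made in Step 3 at iteration $k$. We have $|t_k|\ge\sigma_{\min}\rho_{\min}^{m_k}$, and $t_k\to0$ by Lemma 3.2, so $m_k\to\infty$. For large $k$, let $u_k<0<v_k$ be the two trial values rejected just before the last reduction. Their absolute values are at most $\sigma_{\max}\rho_{\max}^{m_k-1}$, so both tend to zero.

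Both values violate (2.2), whereas $t=0$ satisfies it. Hence $\varphi_k$ attains its minimum over $[u_k,v_k]$ at an interior point $\tau_k$, where
$$0=\varphi_k'(\tau_k)=\nabla f(x_k+\tau_kd_k)^Td_k+2c_k\tau_k. \tag{3.4}$$
Take a subsequence along which $x_k\to x^*$. Along it $\tau_k\to0$, and Lemma 3.2 shows that $c_k$ is bounded and $d_k\to-g(x^*)$. The limit of (3.4) is therefore
$$0=-\nabla f(x^*)^Tg(x^*)=-2g(x^*)^TJ(x^*)g(x^*).$$

(ii) The bounded sequence $\{x_k\}$ has a limit point. By (i) and definiteness, each limit point is a zero of $g$. There is at most one zero, since for $x\ne y$
$$(x-y)^T(g(x)-g(y))=\int_0^1(x-y)^TJ(y+s(x-y))(x-y)\,ds\ne0.$$
Thus $\{x_k\}$ is bounded and has the unique zero as its only limit point, so it converges to that zero. $\square$

**Remark.** (1) Several ingredients are borrowed. For $\epsilon_k=0$, the conclusion of Lemma 3.1 and the idea of working backwards from a maximizing index go back to [2]. The customary proof is an induction over shifted subsequences; see [7, Proposition 1] for a recent version that allows discontinuous functions. Taking the limit first reduces that induction to the chain $z_j=\dots=z_0$. The contraction bound on $\|d_k\|$ follows [1,9], and the count of reductions follows [1,4]. That three points with the lowest value in the middle enclose a minimizer is the classical bracketing principle of one-dimensional minimization.

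(2) Lemma 3.1 also supplies a step missing from [1]. There $\alpha_k\|d_k\|\to0$ is stated only for $k\in K$, a set with one index for every $M$ iterations. Lemmas 3.3 and 3.4 of [1] use this limit at the preceding indices, which need not lie in $K$ when $M>1$.

## 4. A counterexample

We show that Theorem 3.1(ii) fails if strictness is replaced by (1.3), even under all the other hypotheses of [1].

**Example 4.1.** Let $n=1$ and $M=1$. Given $\gamma_2>0$, choose $a>0$ with $101a^2<\gamma_2$, and take
$$g(x)=a(1+x^3),\qquad x_0=1,\qquad \epsilon_k=a^24^{-k-1},\qquad \eta=a^2.$$
All other choices in Algorithm 2.1 are arbitrary. The mapping $g$ satisfies (1.3), is Lipschitz continuous on bounded sets, and has the unique zero $-1$. Also $\Omega=\{x:(1+x^3)^2\le5\}\subset[-2,2]$. Nevertheless, $x_k\ge2^{-k}$ for every $k$.

**Proof.** As in Lemma 3.1, (3.2) keeps every iterate in $\Omega$. On $\Omega$ we have
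$$|f(x)-a^2|=a^2x^2\,|2x+x^4|\le20a^2x^2.$$
The claim holds for $k=0$. Assume $x_k\ge2^{-k}$, and suppose that $h=x_k-x_{k+1}$ exceeds $x_k/2$. Then $0<x_k<2h$, $|x_{k+1}|<h$ and $\epsilon_k<a^2h^2$. Since $W_k=f(x_k)$, (3.2) gives
$$\gamma_2h^2\le f(x_k)-f(x_{k+1})+\epsilon_k\le(80+20+1)a^2h^2,$$
contrary to the choice of $a$. Hence $x_{k+1}\ge x_k/2\ge2^{-k-1}$. $\square$

In this example $g_k>a$ for all $k$, so the algorithm never stops and the iterates stay away from the solution. They cannot pass the origin, where $J$ vanishes and (1.2) holds although $g(0)\ne0$.

## References

[1] W. Cheng, Y. Xiao, Q.-J. Hu, A family of derivative-free conjugate gradient methods for large-scale nonlinear systems of equations, J. Comput. Appl. Math. 224 (2009) 11–19.

[2] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

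[3] L. Grippo, M. Sciandrone, Nonmonotone derivative-free methods for nonlinear equations, Comput. Optim. Appl. 37 (2007) 297–328.

[4] W. La Cruz, J.M. Martínez, M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, Math. Comput. 75 (2006) 1429–1448.

[5] D.H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optim. Methods Softw. 13 (2000) 181–201.

[6] M. Li, A derivative-free PRP method for solving large-scale nonlinear systems of equations and its global convergence, Optim. Methods Softw. 29 (2014) 503–514.

[7] Y. Qian, T. Tao, S. Pan, H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property, arXiv:2504.11385, 2025.

[8] T.-T. Yao, Z. Zhao, Z.-J. Bai, X.-Q. Jin, A Riemannian derivative-free Polak–Ribière–Polyak method for tangent vector field, arXiv:1901.04700, 2019.

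[9] L. Zhang, W.J. Zhou, D.H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, IMA J. Numer. Anal. 26 (2006) 629–640.
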